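# Strategy-proof Committees on Single-crossing Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a committee of $n$ buyers who must share one bundle $(t,q)$, where $t$ is a common payment and $q$ is a probability or a quality. Their preferences come from a rich single-crossing domain. We call members *jointly pivotal* if, while their reports range over pairwise disjoint intervals of preferences, each of them can change the bundle whatever the others report there. On the linear domain $\theta q-t$, a strategy-proof mechanism can make any number of members jointly pivotal. We show that this is exceptional. On a Baire-generic rich single-crossing domain the largest possible number is exactly four, however large the committee is. The number is at least two on every such domain, and it is exactly two on $\theta q+\varepsilon\theta^2q^2-t$ for every $\varepsilon>0$. The upper bounds require nothing of the mechanism except strategy-proofness. It follows that on a generic domain every anonymous strategy-proof mechanism with finite range is, apart from ties, a function of four generalized median rules. Three rules do not suffice.

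## 1. Introduction

We consider a seller who faces a committee. The members might be the residents of a building who buy a facility of quality $q$ and each pay $t$. They all receive the same bundle $(t,q)\in\mathbb Z=[0,\infty[\times[0,1]$, and each of them privately knows her own preference over bundles. The preferences come from a rich single-crossing domain in the sense of Goswami (2024).

For a single buyer, Goswami (2024) shows that strategy-proof mechanisms with finite range have the same geometry on all these domains. The ordinal single-crossing property does the work that linearity does in Myerson (1981). We ask whether this remains true for a committee. In particular, how many members with different preferences can have a say at the same time?

On the linear domain $\theta q-t$ all of them can. Divide the good into $n$ equal parts, and let member $i$ decide whether the committee buys part $i$ at the unit price $p_i$. This is a random dictatorship, and it is strategy-proof because the decisions simply add up. On a general domain bundles cannot be added. A decision by one member must move the bundle along one of her indifference curves, and these moves must fit together in whatever order they are made.

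We call the largest number of jointly pivotal members, over all committees and all strategy-proof mechanisms, the *index* of the domain. Our results are the following.

- Every rich single-crossing domain has index at least two, and the linear domain has infinite index (Theorem 3.1).
- The domain $\theta q+\varepsilon\theta^2q^2-t$ has index two for every $\varepsilon>0$ (Theorem 3.2). Thus an arbitrarily small curvature rules out the analogue of a three-member random dictatorship, even with quasilinear preferences.
- A generic domain, in the sense of Baire category, has index exactly four (Theorem 3.3). This is our main result.
- Apart from ties, an anonymous strategy-proof mechanism with finite range is a function of at most as many generalized median rules as the index. In the three cases above no smaller bound holds (Theorem 3.4).

The number four comes from a count. Suppose each of $k$ members makes one binary decision. There are $2^k$ bundles and $k$ threshold preferences, and so $2^{k+1}+k$ unknowns. They must satisfy $k2^{k-1}$ indifference conditions. For $k=4$ there are 36 unknowns and 32 conditions. For $k=5$ there are 69 unknowns and 80 conditions.

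The count is not a proof. Bundles may coincide, and a mechanism with infinite range need not contain any such configuration. We deal with the second difficulty by inserting thin *barriers* into the domain, which no pivotal member can cross continuously. They force the mechanism to jump, and the jumps produce the finite configuration.

Section 2 contains the definitions and Section 3 the results. Section 4 concludes. Appendix 1 treats the space of domains, and Appendix 2 contains the longer proofs.

### 1.1 Related Literature

The domains are those of Goswami (2024), who builds on the study of two-agent exchange in Goswami (2015). The environment with several buyers in Goswami (2024) gives each buyer her own bundle, so our question does not arise there. We use the order on preferences and the monotonicity lemma from that paper.

The closest characterizations concern linearly ordered alternatives. Moulin (1980) obtains generalized median rules for single-peaked preferences. Saporiti (2009) shows that an anonymous, unanimous and strategy-proof rule on a maximal single-crossing domain over a finite ordered set is a single such rule. Gershkov, Moldovanu and Shi (2017) describe these rules by successive votes, and we adopt their description. Our alternatives fill a two-dimensional set, and one median rule is no longer enough.

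With multidimensional public alternatives and large domains, strategy-proofness leads to dictatorship. Satterthwaite and Sonnenschein (1981) prove a local version for differentiable mechanisms, and Zhou (1991) and Moreno and Moscoso (2013) prove global versions. Those arguments vary a preference in many directions, which a single-crossing domain does not allow. With linear preferences, mixtures of strategy-proof rules are strategy-proof, a fact that is central in Gibbard (1977) and in Hagerty and Rogerson (1987). Our results bound the number of members whose decisions can be combined once linearity is lost.

Ma, Meir and Parkes (2018) show that Groves-type mechanisms are fragile when non-quasilinear types are added to a multidimensional domain with personal payments. Walker (1980) and Jehiel, Meyer-ter-Vehn, Moldovanu and Zame (2006) derive generic impossibilities from overdetermined incentive conditions. Walker uses alternating sums over cubes of profiles, as we do in Theorem 3.2. His result assumes efficiency, and that of Jehiel et al. assumes interdependent values. We assume neither.

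For three members, our finite configuration is the Reidemeister figure of web geometry (Blaschke and Bol, 1938). Closure conditions of this kind entered utility theory with Debreu (1960), and consistency around a cube is a basic idea in Bobenko and Suris (2008). That literature asks when all such figures close. A mechanism needs only one of them to close, and we know of no earlier result on how large it can then be.

## 2. Preliminaries

For $x,y\in\mathbb Z$ we write $x<y$ if both coordinates of $x$ are strictly smaller than those of $y$. We write $q(x)$ for the second coordinate of $x$. A preference $R$, with strict part $P$ and indifference $I$, is *CM* if it is complete, transitive, continuous, strictly decreasing in $t$ and strictly increasing in $q$. Two distinct bundles that are not related by $<$ are ranked strictly, and in the same way, by all CM preferences.

**Definition 2.1 (Domain).** A *rich single-crossing domain*, in short a *domain*, is a family $D=(R_\theta)_{\theta\in\Re}$ of CM preferences such that for all $x<y$:

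- (SC) if $yR_\theta x$ and $\theta<\theta'$, then $yP_{\theta'}x$;
- (R) $xI_\theta y$ for some $\theta$.

Every rich single-crossing domain of Goswami (2024) can be labelled in this way, by Theorem A.1 and Lemma 3.2 of that paper. We call $\theta$ a *type*. The type in (R) is unique, and we denote it by $\sigma(x,y)$. Higher types strictly prefer $y$, and lower types strictly prefer $x$.

**Lemma 2.1.** Let $a<b$, $xR_ay$ and $yR_bx$. Then either $x=y$, or $x<y$ and $\sigma(x,y)\in[a,b]$. In particular, if also $xI_py$ for some $p\notin[a,b]$, then $x=y$.

*Proof.* If $x\ne y$, the two bundles are related by $<$. If $y<x$, then (SC) gives $xP_by$, which is false. So $x<y$, and $a\le\sigma(x,y)\le b$. ∎

**Definition 2.2 (Mechanism).** A *mechanism* for $n$ members is a function $F:\Re^n\to\mathbb Z$. It is *strategy-proof* if $F(\theta)\,R_{\theta_i}\,F(\theta_i',\theta_{-i})$ for all $i$, $\theta$ and $\theta_i'$. It is *anonymous* if it is invariant under permutations of the reports.

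We use the same terms for mechanisms defined on a *box*, that is, a product of compact intervals. By Lemma 2.1, both coordinates of a strategy-proof mechanism are nondecreasing in every report. Hence it is bounded on every box.

**Definition 2.3 (Index).** A set $K$ of members is *jointly pivotal* for $F$ if there are pairwise disjoint intervals $J_i=[a_i,b_i]$, $i\in K$, and fixed reports of the other members, such that
$$F(a_i,\theta_{-i})\ne F(b_i,\theta_{-i})\qquad\text{for all } i\in K\text{ and all }(\theta_j)_{j\in K}\in\prod_{j\in K}J_j .$$
The *index* $\kappa(D)$ is the supremum of $\#K$ over all $n$, all strategy-proof $F$ and all jointly pivotal $K$.

The index does not depend on the labelling of types, and in examples we label them by $\theta>0$.

**Remark 1.** The intervals must be disjoint for the question to have content. On any domain we can choose increasing bundles $z_0<\dots<z_n$ on one indifference curve of a type $p$, and select $z_k$ when $k$ reports exceed $p$. This mechanism is strategy-proof, and everyone matters, but only at the single preference $p$.

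**Remark 2.** For finite range, joint pivotality can be detected at one profile. Let $F$ be strategy-proof with finite range. Call a type *special* if it equals $\sigma(x,y)$ for two bundles in the range. Suppose that at $\theta$ the members of $K$ have distinct types, and that each can change the bundle by an arbitrarily small change of report.

Take disjoint intervals $J_i$ around the $\theta_i$, where $J_i$ contains no special type other than $\theta_i$. By Lemma 2.1, when $j$ moves within $J_j$, the bundle moves along an indifference curve of $\theta_j$. The bundles $F(a_i,\theta_{-i})$ and $F(b_i,\theta_{-i})$ are distinct. They stay distinct as the other members of $K$ move one at a time, since otherwise both $\theta_i$ and some $\theta_j$ would have been indifferent between them. Thus $K$ is jointly pivotal.

Next we put a topology on the set $\mathcal D$ of all domains. Let $\gamma(s)=(-s,0)$ for $s\le0$, and $\gamma(s)=(0,s)$ for $0\le s\le1$. The *normalized utility* $w(\theta,z)$ is the number $s$ with $zI_\theta\gamma(s)$. We give $\mathcal D$ the topology of locally uniform convergence of $w$. The next lemma shows that this topology is ordinal.

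**Lemma 2.2.** The normalized utility of a domain is well defined and continuous. The space $\mathcal D$ is completely metrizable. A base of its topology is formed by the sets of domains that satisfy a given finite list of strict comparisons $xP_\theta y$.

*Proof.* See Appendix 1. ∎

A property holds for a *generic* domain if it holds on a countable intersection of open dense subsets of $\mathcal D$. By Baire's theorem such a set is dense. So every finite list of strict comparisons that is consistent with some domain is consistent with one in this set.

## 3. Strategy-proof Committee Mechanisms

The basic configuration is the following.

**Definition 3.1 (Cube).** A *$k$-cube* with distinct types $p_1,\dots,p_k$ is a family of bundles $z(S)$, $S\subseteq\{1,\dots,k\}$, such that
$$z(S)<z(S\cup\{i\})\quad\text{and}\quad z(S)\,I_{p_i}\,z(S\cup\{i\})\qquad\text{whenever } i\notin S .$$
Its vertices $z(S)$ need not all be distinct.

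**Lemma 3.1.** Consider a $k$-cube with $p_1>\dots>p_k$. For $\theta\in\Re^k$ let
$$S(\theta)=\{s:\text{ at least } s\text{ reports exceed }p_s\},\qquad F(\theta)=z(S(\theta)).$$
Then $F$ is anonymous and strategy-proof, and all $k$ members are jointly pivotal.

*Proof.* Raising one report from $a$ to $b$ adds to $S(\theta)$ only indices $s$ with $a\le p_s<b$. Each addition is weakly good for type $b$ and weakly bad for type $a$. By transitivity $F$ is strategy-proof. Take disjoint intervals $J_s$ with $p_s$ in the interior of $J_s$. On their product, $s\in S(\theta)$ if and only if $\theta_s>p_s$. So all members are jointly pivotal. ∎

**Theorem 3.1.** Every domain has index at least two. The linear domain $\{\theta q-t:\theta>0\}$ has infinite index.

*Proof.* Fix $p_1<p_2$. The map $z\mapsto(w(p_1,z),w(p_2,z))$ is continuous and injective. By invariance of domain, its image contains a square with corners
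$$(\alpha,\beta),\quad(\alpha,\beta+\eta),\quad(\alpha-\eta,\beta),\quad(\alpha-\eta,\beta+\eta),\qquad\eta>0 .$$
Moving up an indifference curve of $p_1$ benefits $p_2$, and moving up one of $p_2$ harms $p_1$. Hence the preimages of the corners, in the order listed, are the vertices $z(\emptyset)$, $z(\{1\})$, $z(\{2\})$, $z(\{1,2\})$ of a 2-cube.

On the linear domain, $z(S)=\frac1k\sum_{i\in S}(p_i,1)$ is a $k$-cube for every $k$. Lemma 3.1 gives both claims. ∎

The domains in Examples 2.2 and 2.5 of Goswami (2024) become linear in the coordinates $(t^2,q)$ and $(t^2,\sqrt q)$, respectively. So they also have infinite index, although they are not quasilinear.

### 3.1 A Domain with Index Two

Call a continuous function $u(\theta,t,q)$ *regular* if $[0,1]$ can be cut into finitely many closed intervals with the following property. On each corresponding *strip*, $u$ is smooth up to the boundary, and
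$$u_t<0<u_q,\qquad m_\theta>0,\qquad\text{where } m=-u_q/u_t .$$
If $x<y$ are indifferent for type $p$, then integration along the indifference curve of $p$ gives
$$u(\theta,y)-u(\theta,x)=\int_{q(x)}^{q(y)}|u_t(\theta,z)|\,\big(m(\theta,z)-m(p,z)\big)\,dq. \tag{1}$$
This identity and monotonicity show that a regular utility satisfies (SC).

The next lemma says that, on a regular domain, a member who matters at one profile of a box matters comparably at all of them.

**Lemma 3.2.** Let $D$ have a regular utility $u$, and let $F$ be strategy-proof on a product of pairwise disjoint compact intervals $J_j$. There is a constant $C$ with the following property. For a member $i$ and an interval $[a,b]\subseteq J_i$, put $x=F(a,\theta_{-i})$, $y=F(b,\theta_{-i})$, and
$$\phi(\theta_{-i})=q(y)-q(x),\qquad d_j(\theta_{-i})=|u(\theta_j,y)-u(\theta_j,x)|\quad(j\ne i).$$

1. If $\theta_j$ alone changes, by at most $\lambda$, then the new value of $d_j$ is at most $e^{C\lambda}$ times the old one.
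2. $\phi(\theta_{-i})\le C\phi(\theta'_{-i})$ for all $\theta_{-i}$ and $\theta_{-i}'$.

*Proof.* All the bundles lie in a compact rectangle. Either $x=y$, or $\sigma(x,y)\in J_i$, and $J_i$ has positive distance from $J_j$. By (1), the quantities $d_j$, $\phi$ and $|y-x|$ are therefore bounded by constant multiples of one another.

Let $\theta_j=s$ vary. By strategy-proofness, $u(s,x(s))$ is the maximum over $s'\in J_j$ of $u(s,x(s'))$. Hence it is Lipschitz, with derivative $u_\theta(s,x(s))$ almost everywhere (Milgrom and Segal, 2002). The same holds for $y$. Since $u_\theta$ is Lipschitz in the bundle on compact sets, $|d_j'|\le C_1|y-x|\le C_2d_j$ almost everywhere. Gronwall's inequality gives the first claim. Changing the reports one at a time gives the second. ∎

**Theorem 3.2.** For every $\varepsilon>0$, the domain $\{\theta q+\varepsilon\theta^2q^2-t:\theta>0\}$ has index two.

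*Proof.* See Appendix 2. ∎

**Remark 3.** Consider the random dictatorship $F^0(\theta)=\frac13\sum_{i:\theta_i>p_i}(p_i,1)$ with three distinct prices. Take disjoint intervals around the prices. By Theorem 3.2 and Lemma 3.2, in any strategy-proof mechanism on the perturbed domain, one of the three members cannot move the bundle anywhere on their product. So at some profile its value of $q$ differs from that of $F^0$ by at least $1/6$, however small $\varepsilon$ is.

### 3.2 Generic Domains

**Theorem 3.3.** A generic domain has index four. The value four is attained by an anonymous strategy-proof mechanism with sixteen bundles.

The theorem rests on two propositions. The first says that four members can be accommodated robustly.

**Proposition 3.1.** Fix four distinct types and a nonempty open set $O\subseteq\mathbb Z$. The domains that have a 4-cube with these types, and with sixteen distinct vertices in $O$, contain an open dense subset of $\mathcal D$.

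For the second, let $J=(J_1,\dots,J_5)$ be pairwise disjoint intervals $J_i=[a_i,b_i]$, and let $M$ be a positive integer. Let $\mathcal C(J,M)$ be the set of domains that admit a strategy-proof $F:\prod_iJ_i\to[0,M]\times[0,1]$ with
$$q(F(b_i,\theta_{-i}))-q(F(a_i,\theta_{-i}))\ge1/M\qquad\text{for all } i\text{ and }\theta_{-i}. \tag{2}$$

**Proposition 3.2.** The set $\mathcal C(J,M)$ is closed and nowhere dense.

Both propositions are proved in Appendix 2.

*Proof of Theorem 3.3.* Proposition 3.1 and Lemma 3.1 give the lower bound and the mechanism. For the upper bound, by Proposition 3.2 it is enough to show that every $D$ with $\kappa(D)\ge5$ lies in some $\mathcal C(J,M)$ whose intervals have rational endpoints.

Take five jointly pivotal members, and fix all other reports. This gives a strategy-proof $F$ on a box $\prod_iJ_i$. We claim that the left side of (2) is bounded away from zero.

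Suppose it tends to zero, for some $i$, along a sequence $\theta^\nu_{-i}\to\theta^*_{-i}$. Replace the four coordinates of $\theta^\nu_{-i}$ by their limits, one after another. Together with the original sequence this gives five sequences, the last of which is constant. Pass to a subsequence such that $F(a_i,\cdot)$ and $F(b_i,\cdot)$ converge along all five, and call the limits $x^r$ and $y^r$, $r=0,\dots,4$.

By continuity of $w$ we have $x^rR_{a_i}y^r$ and $y^rR_{b_i}x^r$. Since $q(x^0)=q(y^0)$, Lemma 2.1 gives $x^0=y^0$. If coordinate $j$ is replaced between $r$ and $r+1$, then the incentive constraints of $j$ give
$$x^r\,I_{\theta_j^*}\,x^{r+1},\qquad y^r\,I_{\theta_j^*}\,y^{r+1}.$$
As $\theta_j^*\notin J_i$, Lemma 2.1 shows that $x^r=y^r$ implies $x^{r+1}=y^{r+1}$. Hence $F(a_i,\theta^*_{-i})=F(b_i,\theta^*_{-i})$, which contradicts joint pivotality.

So (2) holds for large $M$, and $F$ takes values in $[0,M]\times[0,1]$. Enlarge the intervals to disjoint intervals with rational endpoints, and extend $F$ by moving each report to the nearest point of its original interval. By (SC) the extension is strategy-proof, and it satisfies (2). ∎

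**Remark 4.** Individual rationality on a compact interval of types does not lower the generic value. Apply Proposition 3.1 to all quadruples of rational types and to a countable base of open sets. On a generic domain the sixteen bundles can then be placed near $(0,1)$, where all types in the interval prefer them to $(0,0)$.

Call a mechanism *strictly* strategy-proof if every misreport makes the member strictly worse off. In such a mechanism all members are jointly pivotal. This gives the following corollary.

**Corollary 3.1.** There is no strictly strategy-proof mechanism for $n\ge5$ on a generic domain, and none for $n\ge3$ on the domains of Theorem 3.2.

In contrast, on the linear domain $F(\theta)=\frac1n\sum_i\int_0^{\theta_i}(s,1)e^{-s}\,ds$ is strictly strategy-proof for every $n$.

### 3.3 Anonymous Mechanisms with Finite Range

A *vote* is a pair $(p,k)$, where $p$ is a type and $1\le k\le n$. It *passes* if at least $k$ reports exceed $p$. We order votes coordinatewise. If a vote passes, then so do all smaller votes.

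A *median rule* is a finite chain of votes. Its outcome is the number of these votes that pass. This is the successive-voting form of a generalized median rule. We say that $F$ *factors through* $d$ median rules if $F$ is a function of their outcomes at all profiles whose entries avoid some finite set of types.

**Theorem 3.4.** On any domain $D$, an anonymous strategy-proof mechanism with finite range factors through at most $\kappa(D)$ median rules. The mechanism built from a $k$-cube in Lemma 3.1 does not factor through fewer than $k$.

*Proof.* Consider the votes whose types are special in the sense of Remark 2, and the profiles that avoid special types. At such a profile, the votes that pass form a down-set $Y$, and every down-set arises in this way. By Lemma 2.1 and anonymity, the bundle depends only on $Y$. We denote it by $f(Y)$.

Suppose that $v=(p,k)\notin Y$ and that $Y\cup\{v\}$ is also a down-set. Adding $v$ amounts to moving one report across $p$. Thus $f(Y)$ and $f(Y\cup\{v\})$ are indifferent for type $p$, and the second is larger if they differ. Call $v$ *active* if they differ.

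We check that this does not depend on $Y$. Let $v'$ be another vote that can be added to $Y$. It is incomparable with $v$, so it has a different type. Consider the two pairs
$$f(Y),\ f(Y\cup\{v\})\qquad\text{and}\qquad f(Y\cup\{v'\}),\ f(Y\cup\{v,v'\}).$$
If one pair coincides, then the other is indifferent for both types, and so it coincides too. Every down-set to which $v$ can be added is reached by such steps from the set of votes strictly below $v$. So activity is well defined.

If $Y$ and $Y'$ contain the same active votes, then each is obtained from $Y\cap Y'$ by adding inactive votes. Hence $f(Y)=f(Y')$.

Let $v_1,\dots,v_d$ be a largest antichain of active votes, and let $Y_0$ be the set of votes strictly below some $v_s$. Then $z(S)=f(Y_0\cup\{v_s:s\in S\})$ is a $d$-cube. So $d\le\kappa(D)$ by Lemma 3.1. By Dilworth's (1950) theorem, a finite ordered set whose largest antichain has $d$ elements is a union of $d$ chains. The active votes therefore form $d$ median rules, whose outcomes determine which active votes pass. This proves the first claim.

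For the second, suppose that the mechanism of Lemma 3.1 factors through some median rules. Let $s-1$ reports be very high and $k-s$ very low, and move the remaining report slightly across $p_s$. The bundle changes, and among the finitely many votes in the rules only $(p_s,s)$ can change. So this vote occurs in one of the rules. The votes $(p_s,s)$ form an antichain, and each rule contains at most one of them. ∎

**Corollary 3.2.** The least number of median rules that suffices for all anonymous strategy-proof mechanisms with finite range, and for all $n$, is four on a generic domain and two on the domains of Theorem 3.2. No finite number suffices on the linear domain.

## 4. Concluding Remarks

For one buyer, the finite-range geometry of strategy-proofness is the same on all rich single-crossing domains. A committee tells these domains apart. Linear preferences allow the decisions of any number of members to be combined. A generic domain allows four members with different preferences to be jointly pivotal, and a quadratic perturbation of the linear domain allows only two.

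Some questions remain open. We have not determined whether the index can equal three, or a finite number above four. Our genericity statement refers to the ordinal topology of Lemma 2.2, and we make no claim about smooth topologies. The index bounds cover all strategy-proof mechanisms, but the reduction to median rules is proved only for anonymous mechanisms with finite range.

## Appendix 1

**Proof of Lemma 2.2.** We have $\gamma(q)\,R_\theta\,(t,q)\,R_\theta\,\gamma(-t)$, and $R_\theta$ is continuous and strictly increasing along $\gamma$. So $w$ is well defined and represents the preferences.

The sets $\{w>s\}$ and $\{w<s\}$ have open sections for fixed $\theta$. For fixed $z$, each section is empty, all of $\Re$, or an open half-line with endpoint $\sigma(\gamma(s),z)$. This half-line points upward for the first set and downward for the second. Thus $w$ is continuous in $z$, and continuous and nondecreasing in $\theta$. Hence it is jointly continuous.

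A function $w\in C(\Re\times\mathbb Z)$ is the normalized utility of a domain if and only if the following hold.

- $w(\theta,\gamma(s))=s$ for all $\theta$ and $s$.
- $w$ is strictly decreasing in $t$ and strictly increasing in $q$.
- For all $x<y$ and $\theta<\theta'$, either $w(\theta,x)>w(\theta,y)$ or $w(\theta',y)>w(\theta',x)$.
- For all $x<y$, some type strictly prefers $x$ and some type strictly prefers $y$.

The first condition is closed. Each of the others requires a condition that is jointly open in $w$ and a parameter to hold throughout a $\sigma$-compact set of parameters. So $\mathcal D$ is a $G_\delta$ subset of a completely metrizable space, and is itself completely metrizable.

A finite list of strict comparisons defines an open set. Conversely, fix $D$, a compact box in $\Re\times\mathbb Z$, and $\eta>0$. Choose a finite grid such that $w$ oscillates by less than $\eta$ on each cell. For each grid point $(\theta,z)$, with $s=w(\theta,z)$, list the comparison $zP_\theta\gamma(s-\eta)$. If $s+\eta\le1$, list also $\gamma(s+\eta)P_\theta z$. The normalized utility of any domain that satisfies this list is within $\eta$ of $w$ on the grid. It is monotone in each variable, so it is within $2\eta$ of $w$ on the box. ∎

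**Polygonal domains.** A *step* is a smooth function $h(\theta,t)$ on $\Re^2$ with $h_\theta>0$ and $h_t>0$, and with the following further properties. The difference $h(\theta,t)-t$ is positive, and is bounded in $t$ for each $\theta$. Uniformly in $t$, it tends to $0$ as $\theta\to-\infty$ and to $\infty$ as $\theta\to\infty$. A step is *flat* if $h(\theta,t)=t+g(\theta)$.

Cut $[0,1]$ into finitely many intervals, and assign a step to each. On an interval $[c,c']$ with step $h$, let the indifference curves of type $\theta$ be the segments from $(y,c)$ to $(h(\theta,y),c')$, $y\in\Re$. These segments join into broken lines that partition $\Re\times[0,1]$. Give the line through $(t,0)$ the utility $-t$. On a given strip, the resulting function $u$ depends only on the steps of that strip and of the strips below it.

This utility is regular. Indeed, put $s=(q-c)/(c'-c)$. The segment through $(t,q)$ is determined by the equation $(1-s)y+sh(\theta,y)=t$, whose solution $y$ is smooth and has $y_t>0$. Differentiating this equation gives
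$$m=\frac{h(\theta,y)-y}{c'-c}>0,\qquad m_\theta=\frac{h_\theta}{(c'-c)(1-s+sh_t)}>0 .$$
Since $m$ tends uniformly to $0$ and to $\infty$ at the two ends of the type line, (R) holds. We call the resulting domain *polygonal*.

We shall perturb such utilities by smooth functions $\psi(\theta,t,q)$ supported in a fixed compact box. If $\psi$ is small enough in $C^2$, then $u+\psi$ is regular with the same strips. It still satisfies (R), because very low and very high types are unchanged. So it represents a domain.

**Lemma A.1.** Let $L$ be a finite list of strict comparisons that hold in some domain, and let $\eta>0$. There are levels $0=c_0<\dots<c_N=1$ with gaps below $\eta$, steps $h_1,\dots,h_N$, a compact interval $\Theta$, and $\delta>0$ with the following property. Cut each $[c_{r-1},c_r]$ into six equal parts. Use $h_r$ on the top part, and use any flat steps with $g\le\delta$ on $\Theta$ on the other five. Then the polygonal domain satisfies $L$.

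*Proof.* Let $\Theta=[a,b]$ contain the types in $L$, and let $T>0$ bound the payments in $L$. Choose levels that include all values of $q$ in $L$. By uniform continuity of $w$, we may take them so fine that in the given domain $(T,c_{r-1})P_\theta(T+1,c_r)$ for all $\theta\in\Theta$ and all $r$. Define $h_r$ on $\Theta\times[0,T]$ by
$$(t,c_{r-1})\,I_\theta\,(h_r(\theta,t),c_r).$$
This function is continuous, strictly increasing in both variables, and greater than $t$.

Extend $h_r$ to all $t$ by keeping $h_r-t$ constant for $t\le0$ and for $t\ge T$. Then extend it to all types by
$$h_r(\theta,t)=h_r(b,t)+\theta-b\quad(\theta>b),\qquad h_r(\theta,t)=t+e^{\theta-a}\big(h_r(a,t)-t\big)\quad(\theta<a).$$

Consider a comparison in $L$ by type $\theta$ between $x=(t,c_r)$ and $y=(t',c_{r'})$. If $r=r'$, it holds in every domain. If $r<r'$, let $H$ be the result of applying $h_{r+1}(\theta,\cdot),\dots,h_{r'}(\theta,\cdot)$ successively to $t$. In the given domain, $yP_\theta x$ if and only if $t'<H$, and $xP_\theta y$ if and only if $t'>H$. This is immediate if all intermediate values are at most $T$. If one of them exceeds $T$, then both $yP_\theta x$ and $t'<H$ hold.

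The same criterion applies in a polygonal domain, with its own steps. So $L$ reduces to finitely many strict inequalities for compositions of continuous maps.

Convolve each $h_r$ with a smooth, even, nonnegative kernel of integral one and small support. The result is a step, and it is locally uniformly close to $h_r$. The strict inequalities survive this change. They also survive the insertion of translations by at most $\delta$, if $\delta$ is small. ∎

## Appendix 2

**Proof of Theorem 3.2.** The utility is regular and satisfies (R). Suppose that three members are jointly pivotal for a strategy-proof $F$ on some box.

Fix a small $\lambda>0$. Cut each member's interval into pieces of length at most $\lambda$. On one piece she changes the bundle at some profile, and hence at every profile, by Lemma 3.2. Call this piece $[a_i,b_i]$, and work on the product of the three pieces. All constants below depend on the original box, but not on $\lambda$. We write $\|\cdot\|$ for the supremum norm on the small box.

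For a function $f$ on this box define the commuting operators
$$\Delta_if(\theta)=f(\theta)-f(a_i,\theta_{-i}),\qquad \mu_if(\theta)=\tfrac12\big(f(\theta)+f(a_i,\theta_{-i})\big).$$
We write $\Delta_A$ and $\mu_A$ for their products over $i\in A$. The product rule is $\Delta_i(ff')=\Delta_if\,\mu_if'+\mu_if\,\Delta_if'$.

Write $F=(t,q)$. Let $\Phi=(t,q,q^2)$ and $v(s)=(-1,s,\varepsilon s^2)$, so that the utility of type $s$ is $v(s)\cdot\Phi$. The envelope formula gives
$$v(\theta_i)\cdot\Delta_i\Phi(\theta)=\int_{a_i}^{\theta_i}v'(s)\cdot\Delta_i\Phi(s,\theta_{-i})\,ds .$$
Applying the other differences, we obtain
$$v(\theta_i)\cdot\Delta_A\Phi(\theta)=O(\lambda\|\Delta_A\Phi\|)\qquad(i\in A). \tag{3}$$

*Step 1: third differences vanish.* Let $A=\{1,2,3\}$. The matrix with rows $v(\theta_1),v(\theta_2),v(\theta_3)$ has a uniformly bounded inverse, because the original intervals are disjoint. So (3) gives $\|\Delta_A\Phi\|=O(\lambda\|\Delta_A\Phi\|)$. For small $\lambda$ it follows that
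$$\Delta_{123}\,q=\Delta_{123}(q^2)=0 .$$

*Step 2: second differences are negative.* Let $A=\{i,j\}$. The product rule gives
$$\Delta_A(q^2)=2\mu_Aq\,\Delta_Aq+2\pi,\qquad \pi=(\mu_i\Delta_jq)(\mu_j\Delta_iq)\ge0. \tag{4}$$
Subtract the two equations (3), divide by $\theta_i-\theta_j$, and use (4). With $\beta=2\varepsilon(\theta_i+\theta_j)$ we get
$$(1+\beta\mu_Aq)\,\Delta_Aq=-\beta\pi+O(\lambda\|\Delta_A\Phi\|). \tag{5}$$
Equations (5), (4) and (3) bound, in turn, $\Delta_Aq$, $\Delta_A(q^2)$ and $\Delta_At$ by $O(\|\pi\|+\lambda\|\Delta_A\Phi\|)$. Hence $\|\Delta_A\Phi\|=O(\|\pi\|)$ for small $\lambda$.

At any profile $\theta$ with $\theta_i=b_i$ and $\theta_j=b_j$ we have $\pi(\theta)>0$. By monotonicity and Lemma 3.2, we also have $\|\pi\|=O(\pi(\theta))$ there. Since $\beta$ is positive and bounded away from zero, (5) gives $\Delta_{ij}q<0$ at all such profiles when $\lambda$ is small.

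*Step 3.* One more application of the product rule gives
$$\Delta_{123}(q^2)=2\mu_{123}q\,\Delta_{123}q+2\sum_{l=1}^3(\mu_l\Delta_{ij}q)(\mu_{ij}\Delta_lq),$$
where $\{i,j\}=\{1,2,3\}\setminus\{l\}$. Evaluate this at $(b_1,b_2,b_3)$. By Step 1, the left side and the first term on the right vanish. By Step 2, every term of the sum is negative. This contradiction shows that the index is at most two, and Theorem 3.1 gives equality. ∎

**Proof of Proposition 3.1.** Let the types be $p_1,\dots,p_4$, and fix a consistent finite list $L$. It is enough to find a nonempty open set of domains that satisfy $L$ and have the required cube.

By Lemma A.1 with fine levels, there is a polygonal domain, with utility $u$, that satisfies $L$ and has a flat strip whose interior meets $O$. In this strip the indifference curves of $p_i$ are parallel segments with some direction $(m_i,1)$. Choose $z_0\in O$ in the interior of the strip. For small $\eta>0$, the bundles
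$$z^*(S)=z_0+\eta\sum_{i\in S}2^i(m_i,1)$$
form a 4-cube with sixteen distinct vertices, all in $O$ and in the interior of the strip.

Consider the map $G$, defined near $z^*\in\Re^{32}$, whose 32 coordinates are
$$G_{S,i}(z)=u(p_i,z(S\cup\{i\}))-u(p_i,z(S)),\qquad i\notin S .$$
Its Jacobian determinant at $z^*$ is a polynomial in the 64 gradients $\xi_{i,S}=\nabla_zu(p_i,z^*(S))$.

This polynomial is not identically zero. To see this, put $\xi_{1,S}=(1,0)$ and $\xi_{2,S}=(0,1)$ when $\#S$ is even. Put $\xi_{3,S}=(1,0)$ and $\xi_{4,S}=(0,1)$ when $\#S$ is odd, and set all other gradients equal to zero. Every edge has one even and one odd endpoint, so the Jacobian becomes a signed permutation matrix.

The 64 points $(p_i,z^*(S))$ are distinct. By adding a small smooth function we can vary the gradients at these points independently, without changing the values there. So we may assume that $A=DG(z^*)$ is invertible, that $G(z^*)=0$, and that $L$ still holds.

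Choose a small closed ball of radius $r$ about $z^*$ on which $|z-z^*-A^{-1}G(z)|\le r/2$. We take it so small that, throughout the ball, the vertices stay distinct, stay in $O$, and satisfy $z(S)<z(S\cup\{i\})$.

A nearby domain with normalized utility $w'$ is represented by $u'(\theta,z)=u(\theta,\gamma(w'(\theta,z)))$, and this function is locally uniformly close to $u$. Define $G'$ from $u'$ as above. For all domains in some neighbourhood, $|A^{-1}(G'-G)|\le r/2$ on the ball. Then $z\mapsto z-A^{-1}G'(z)$ maps the ball into itself. By Brouwer's theorem $G'$ has a zero in the ball, and this zero is the required cube. ∎

The proof of Proposition 3.2 needs a bound on coincidences among the vertices of a cube.

**Lemma A.2.** A 5-cube has at least sixteen distinct vertices.

*Proof.* Let $p_1<\dots<p_5$. Consider the empty set and the fifteen sets of consecutive indices. Let $S$ and $S'$ be two different sets of this kind. If one contains the other, then their vertices are related by $<$.

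Otherwise we may assume that every index in $S\setminus S'$ is below every index in $S'\setminus S$. Take a type $\theta$ strictly between the two corresponding groups of types. Adding an index of the first group strictly benefits $\theta$, and adding one of the second strictly harms $\theta$. So $z(S)\,P_\theta\,z(S\cap S')\,P_\theta\,z(S')$. ∎

**Proof of Proposition 3.2.** Write $X=[0,M]\times[0,1]$.

*Step 1: the set is closed.* Let $D^\nu\to D$, where $D^\nu\in\mathcal C(J,M)$ has the mechanism $F^\nu$. By Tychonoff's theorem, the sequence $F^\nu$ has a cluster point $F$ in the topology of pointwise convergence. Each incentive constraint, and each instance of (2), involves only two profiles. Since $w^\nu\to w$ locally uniformly, these inequalities pass to $F$. So $D\in\mathcal C(J,M)$.

Now fix a consistent finite list $L$. We construct a domain that satisfies $L$ and lies outside $\mathcal C(J,M)$.

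*Step 2: barriers.* For each member $i$, choose a member $l$ whose interval is next to $J_i$ in the order of the five intervals, and choose a third member $j$. Then $J_j$ is disjoint from the convex hull of $J_i\cup J_l$. For a regular utility $u$ define, strip by strip,
$$\rho_i=\left|\frac{u_t(\theta_j,z)\,\big(m(\theta_j,z)-m(p,z)\big)}{u_t(\theta_l,z)\,\big(m(\theta_l,z)-m(p,z)\big)}\right|,\qquad (p,\theta_j,\theta_l,z)\in J_i\times J_j\times J_l\times X .$$
Call a strip a *barrier for $i$* if, for some $B>1$,
$$B^{-1}<\rho_i<B\ \text{ on all lower strips},\qquad \rho_i>2B^3\ \text{ on the strip itself}. \tag{6}$$

Apply Lemma A.1 with $\eta=1/(3M)$. We choose the flat steps from the bottom up, so that in each $[c_{r-1},c_r]$ the $i$-th flat strip is a barrier for $i$.

Suppose that all steps below the level $c$ have been chosen. By compactness, some $B$ satisfies the first condition in (6). Let the next strip have height $\ell$ and the flat step $t+g(\theta)$. On this strip
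$$m=g(\theta)/\ell,\qquad u(\theta,t,c+s\ell)=u(\theta,t-sg(\theta),c)\quad(0\le s\le1).$$
If $g\le1$ on the five intervals, it follows that
$$\rho_i\ge B'\,\frac{|g(\theta_j)-g(p)|}{|g(\theta_l)-g(p)|},$$
where $B'>0$ depends only on the lower steps.

We can make the last ratio as large as we wish. It is enough to let $g$ vary very little on the convex hull of $J_i\cup J_l$, and by at least one across the gap between this hull and $J_j$. Multiplying $g$ by a small constant leaves the ratio unchanged. After this rescaling, $g\le1$ on the five intervals and $g\le\delta$ on $\Theta$.

We obtain a polygonal domain, with utility $u$, that satisfies $L$. Every subinterval of $[0,1]$ of length at least $1/M$ contains in its interior a barrier for each member.

*Step 3: removing all 5-cubes.* Let $\Psi$ be the Fréchet space of smooth functions supported in a fixed compact box of $\Re^3$ whose interior contains $(\bigcup_iJ_i)\times X$. For $\psi\in\Psi$ near zero, $u+\psi$ is the regular utility of a domain that satisfies $L$. The barriers remain barriers, because (6) consists of strict inequalities on compact sets.

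A *pattern* consists of $V\ge16$ pairwise disjoint closed rectangles $Q_1,\dots,Q_V\subseteq X$ with rational corners, and five forests $T_1,\dots,T_5$ on $\{1,\dots,V\}$ without isolated vertices. A *solution* of the pattern for $\psi$ is a choice of $p_i\in J_i$ and $z_v\in Q_v$ such that
$$(u+\psi)(p_i,z_v)=(u+\psi)(p_i,z_{v'})\qquad\text{for every } i\text{ and every edge } vv'\text{ of }T_i. \tag{7}$$

There are countably many patterns. A 5-cube in $X$ with types $p_i\in J_i$ gives a solution of one of them. Indeed, by Lemma A.2 it has $V\ge16$ distinct vertices, which we enclose in disjoint rectangles. Each vertex is joined to a different one by an edge of type $p_i$, and we let $T_i$ be a spanning forest of the graph of these edges.

Fix a pattern. By compactness, the set of $\psi$ for which it has a solution is closed. We show that this set has empty interior.

A forest without isolated vertices has at least $V/2$ edges. So the number $E$ of equations in (7) satisfies
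$$E\ge5V/2>2V+5 .$$
Choose $\psi_{iv}\in\Psi$ equal to one on $J_i\times Q_v$ and to zero on all the other sets $J_{i'}\times Q_{v'}$. Given $\psi$, the equations (7) for $\psi+\sum\xi_{iv}\psi_{iv}$ take the form
$$\Lambda\xi=H(p,z).$$
The coordinates of $\Lambda\xi$ are the differences $\xi_{iv}-\xi_{iv'}$ along the edges of the forests. So the linear map $\Lambda$ is onto $\Re^E$. The map $H$ is Lipschitz on a compact subset of $\Re^{2V+5}$, so its image in $\Re^E$ has measure zero. Therefore there is no solution for almost every $\xi$, and in particular for some arbitrarily small $\xi$.

By Baire's theorem, there is an arbitrarily small $\psi$ for which no pattern has a solution. Replace $u$ by $u+\psi$. The new domain satisfies $L$ and has the barriers, and it has no 5-cube in $X$ with types $p_i\in J_i$.

Suppose now that this domain admits a strategy-proof $F:\prod_iJ_i\to X$ that satisfies (2). Let $C$ be the constant of Lemma 3.2.

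*Step 4: every member causes a jump.* We claim that, for each $i$, the map $F(\cdot,\theta_{-i})$ is discontinuous for some $\theta_{-i}$. Suppose not, and let $j$ and $l$ be as in Step 2.

Choose $\lambda>0$ with $e^{4C\lambda}<2$. By (2) and Lemma 3.2, there are intervals $[\theta_j^0,\theta_j^1]\subseteq J_j$ and $[\theta_l^0,\theta_l^1]\subseteq J_l$, of length at most $\lambda$, across which $j$ and $l$ respectively change the bundle at every profile. Fix the reports of the two remaining members. For $\alpha,\beta\in\{0,1\}$, let $z_{\alpha\beta}(s)$ be the bundle when $i,j,l$ report $s,\theta_j^\alpha,\theta_l^\beta$. Write $q_{\alpha\beta}(s)=q(z_{\alpha\beta}(s))$.

The four functions $q_{\alpha\beta}$ are continuous and nondecreasing, and $q_{11}$ is strictly above the other three. By (2), the range of $q_{11}$ contains in its interior a barrier $[c,c']$ for $i$. Let $a$ be the largest $s$ with $q_{11}(s)=c$. For $b$ slightly above $a$ we have
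$$c<q_{11}(b)<c',\qquad q_{00}(b),\ q_{01}(b),\ q_{10}(b)<c .$$

By Lemma 3.2, all four moves from $z_{\alpha\beta}(a)$ to $z_{\alpha\beta}(b)$ are nontrivial. Each of them follows an indifference curve of some type in $J_i$. The move with index $11$ lies in the barrier, and the other three lie below it.

Let $d_j^{\alpha\beta}$ and $d_l^{\alpha\beta}$ be the quantities of Lemma 3.2 for these moves, and put $r_{\alpha\beta}=d_j^{\alpha\beta}/d_l^{\alpha\beta}$. By (1), $r_{\alpha\beta}$ is a weighted average of values of $\rho_i$ along the corresponding move. So (6) gives
$$\frac{r_{11}\,r_{00}}{r_{10}\,r_{01}}>\frac{2B^3\cdot B^{-1}}{B^2}=2 .$$
On the other hand, the first part of Lemma 3.2 gives
$$\frac{r_{11}\,r_{00}}{r_{10}\,r_{01}}=\frac{d_j^{11}}{d_j^{01}}\cdot\frac{d_j^{00}}{d_j^{10}}\cdot\frac{d_l^{10}}{d_l^{11}}\cdot\frac{d_l^{01}}{d_l^{00}}\le e^{4C\lambda}<2 .$$
This contradiction proves the claim.

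*Step 5: the jumps form a cube.* For each $i$, let $p_i\in J_i$ be a point of discontinuity from Step 4. The proof of Lemma 3.2 bounds the distance between two bundles by a multiple of their difference in $q$. So $q$ is discontinuous at $p_i$ as well.

Let $J_i^\nu=J_i\cap[p_i-1/\nu,\,p_i+1/\nu]$. By the second part of Lemma 3.2, there is $\eta'>0$ such that member $i$ raises $q$ by at least $\eta'$ when she crosses $J_i^\nu$. This holds for all $i$, all $\nu$ and all reports of the others.

Let $z^\nu(S)$ be the bundle when the members of $S$ report the upper ends of the intervals $J_i^\nu$ and the others report the lower ends. Along a subsequence, all 32 bundles converge to limits $z(S)\in X$. For $i\notin S$, the two incentive constraints of $i$ give $z(S)\,I_{p_i}\,z(S\cup\{i\})$, and the values of $q$ differ by at least $\eta'$. So the limits form a 5-cube in $X$ with types $p_i\in J_i$. This contradicts Step 3.

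Hence every nonempty basic open set contains a domain outside $\mathcal C(J,M)$. Together with Step 1, this shows that $\mathcal C(J,M)$ is nowhere dense. ∎
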